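\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Var}{\mathrm{Var}}

\title{Kernel Regression with Repeated Noisy Views:\\
A Second-Moment Proof of the Structured Non-IID Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel ridge regression (KRR) is often trained on several noisy views of each
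signal, so that its samples are dependent. Zhang, Shi, Zhang, Liang and Zou
bounded the excess risk in this setting using a Cantor-type block decomposition,
an operator Bernstein inequality, covering numbers and truncation. We give a
short, self-contained proof of their main theorem in which the only tail bound is
Markov's inequality. One pass of a Kaczmarz-type iteration over the signals
replaces operator concentration, and the bias and variance then follow from
second moments. The proof covers the whole range of regularization and needs
neither sub-Gaussian noise nor conditional orthogonality. It also lets the number
of views grow faster with the sample size than the original argument does. An
example shows that, for one of the two bounds, this growth cannot be arbitrary.
\end{abstract}

\section{Introduction}

The learning curve of kernel ridge regression is well understood for i.i.d.\
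samples. If the kernel eigenvalues decay with exponent $\beta$ and the target has
smoothness $s$, then under standard conditions the excess risk behaves like
$\lambda^{\min(s,2)}+\lambda^{-1/\beta}/n$ for $\lambda\asymp n^{-\theta}$,
$0<\theta<\beta$ \cite{CDV,FS,LZL}.

Denoising score learning falls outside this theory, because each of the $n$ clean
signals is reused with $k$ independent noises. Zhang et al.\ \cite{Z} extended the
upper bound to such data. They showed that $1/n$ may be replaced by a mixture of
$1/n$ and $1/(nk)$, weighted by how much an observation depends on its signal.
Their proof first builds a Bernstein inequality for dependent operators. It then
splits the variance at each test point into four terms and controls each uniformly
over a net. We show that this machinery can be avoided, and that even the i.i.d.\
operator Bernstein inequality is unnecessary.

\textbf{Notations.} As in \cite{Z}, $\tilde\Theta$ hides logarithmic factors,
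$a_n=O^{\rm poly}(b_n)$ means $a_n=O(n^\delta b_n)$ for every $\delta>0$, and a
subscript $\PP$ means ``in probability''. Limits are taken as $n\to\infty$ with
the data model and kernel fixed. We write $a_n\lesssim b_n$ for $a_n=O(b_n)$.

\subsection{Our Main Results}

\begin{theorem}[Informal statement of Theorem \ref{thm:main}]
In the model of \cite{Z}, for $\lambda\asymp n^{-\theta}$ with $0<\theta<\beta$,
\[
R(\lambda)\le\underbrace{\tilde\Theta_\PP\big(\lambda^{\min(s,2)}\big)}_{\rm Bias}
+\underbrace{\tilde\sigma^2O^{\rm poly}_\PP\Big(\lambda^{-1/\beta}
\Big(\frac{\tilde r}{n}+\frac{1-\tilde r}{nk}\Big)\Big)}_{\rm Variance},
\]
where $\tilde\sigma^2$ is the noise level and $\tilde r$ is either of the
relevance parameters $r_T$ and $r_0\vee r_e$.
\end{theorem}

The statement is due to \cite{Z}. This paper contributes the following.
\begin{itemize}[leftmargin=*]
\item A complete proof (Section \ref{sec:key} and Appendix \ref{app:proofs}) that
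imports no concentration inequality, trace inequality or earlier risk bound.
\item A finite-sample version with explicit constants, valid for every $k$ under a
second-moment condition on the noise (Theorem \ref{thm:finite}).
\item A description of the theorem's scope when $k$ grows with $n$, which \cite{Z}
leaves implicit (Remark \ref{rem:k}).
\end{itemize}

\section{Related Works}

\textbf{Analysis of Kernel Regression.} Comparing the estimator with its
population version through covariance operators is classical \cite{CDV}. The
embedding estimate \eqref{eq:emb} below comes from \cite{FS}. The exact order of
the bias for i.i.d.\ data, obtained by showing that its random part is negligible,
is due to \cite{LZL}. We use these ideas, as does \cite{Z}. The closest work in
spirit is that of Mourtada and Rosasco \cite{MR}, who avoid matrix concentration
through exchangeability. Their bound is for i.i.d.\ data, carries powers of
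$1+O(1/(\lambda n))$, and has bias of order $\lambda^{\min(s,1)}$. It therefore
does not give the rates needed here when $\theta>1$ or $s>1$.

\textbf{Learning from Repeated Measurements.} Treating each subject as one
independent observation, and separating the variance between subjects from the
variance within them, is standard in this literature \cite{CY,YYZ}. Our identity
\eqref{eq:anova} is that separation.

\textbf{Iterative Methods.} Lemma \ref{lem:key} combines two known estimates.
One is the pathwise energy inequality for the least-mean-squares algorithm
\cite{CLW,HSK}. The other is the mean-square contraction of the randomized
Kaczmarz method \cite{SV}. Running an iteration on independent samples purely as a
proof device also recalls the golfing scheme of Gross \cite{G}. We are not aware
of an earlier use of this combination in the analysis of KRR.

\section{Theoretical Setup}

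\subsection{Structured Non-i.i.d.\ Data}

\textbf{Data model.} A signal $x$ is independent of a noise--label pair $(u,y)$,
with $y\in\mathbb R^d$. The input $g=g(x,u)$ has law $\mu$ on a compact set
$\cG\subset\mathbb R^d$ of diameter $D$.

\textbf{Training data generation.} Take i.i.d.\ signals $x_1,\dots,x_n$ and,
independently, i.i.d.\ pairs $(u_{ij},y_{ij})$ for $i\le n$, $j\le k$. Put
$g_{ij}=g(x_i,u_{ij})$. We call the variables with first index $i$ the $i$th
\emph{block}. The $n$ blocks are i.i.d.

\subsection{Kernel Ridge Regression}

Let $K$ be a continuous positive definite kernel on $\cG$ with separable
reproducing kernel Hilbert space $\cH$, and let $K_z=K(z,\cdot)$. Define operators
on $\cH$ by
\[
Tf=\E[f(g)K_g],\qquad T^{(i)}f=\frac1k\sum_{j}f(g_{ij})K_{g_{ij}},\qquad
T_G=\frac1n\sum_iT^{(i)},
\]
and set $T_\lambda=T+\lambda$ and $T_{G\lambda}=T_G+\lambda$. An unmarked norm or
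inner product is that of $L^2(\mu)$. We also use the following quadratic forms
and their inner products:
\[
\|f\|_G^2=\frac1{nk}\sum_{i,j}f(g_{ij})^2,\qquad
\|f\|_\lambda^2=\|f\|^2+\lambda\|f\|_\cH^2,\qquad
\|f\|_{G\lambda}^2=\|f\|_G^2+\lambda\|f\|_\cH^2 .
\]
They are the quadratic forms on $\cH$ of $T_G$, $T_\lambda$ and $T_{G\lambda}$.
The KRR estimator and its excess risk are
\[
\hat f^{(r)}_\lambda=T_{G\lambda}^{-1}\frac1{nk}\sum_{i,j}y^{(r)}_{ij}K_{g_{ij}},
\qquad R(\lambda)=\sum_{r=1}^d\|\hat f^{(r)}_\lambda-f^{*(r)}\|^2 .
\]
Here $f^{*(r)}$ is the population optimum. Its optimality says that the noise
$\epsilon^{(r)}=y^{(r)}-f^{*(r)}(g)$ satisfies $\E[\epsilon^{(r)}K_g]=0$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $T$, with
$L^2$-orthonormal eigenfunctions $e_l$. The functions $\sqrt{\lambda_l}\,e_l$
form an orthonormal basis of $(\ker T)^\perp\subset\cH$. Members of the separable
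space $\ker T$ vanish $\mu$-a.e., so $K_z=\sum_l\lambda_le_l(z)e_l$ in $\cH$ for
a.e.\ $z$. The embedding index is
\[
\alpha_0=\inf\{\alpha:M_\alpha<\infty\},\qquad
M_\alpha=\operatorname*{ess\,sup}_z\sum_l\lambda_l^\alpha e_l(z)^2 .
\]

\subsection{Assumptions and Definitions}

\begin{assumption}\label{ass}
The following hold for each coordinate $r$.
\begin{itemize}[leftmargin=*,nosep]
\item Spectrum: $\lambda_l\asymp l^{-\beta}$ and $\alpha_0=1/\beta$. (Then
$\beta>1$, since $\sum_l\lambda_l=\E K(g,g)<\infty$.)
\item Smoothness: $f^{*(r)}=\sum_la^{(r)}_l\lambda_l^{s/2}l^{-1/2}e_l$ with $s>1$
and $|a_l^{(r)}|\asymp1$. In particular $f^{*(r)}\in\cH$.
\item Noise: $\E[(\epsilon^{(r)})^2\mid g]\le\sigma^2$.
\item Continuity: $|f^{*(r)}(z)-f^{*(r)}(z')|\le L_\epsilon|z-z'|^{p/2}$ on $\cG$,
for some $p\in(0,1]$.
\end{itemize}
\end{assumption}

These are among the hypotheses of \cite{Z}, where the last is derived from
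H\"older continuity of $K$. We let $\tilde\sigma^2$ be any positive constant with
$\tilde\sigma^2\ge\sigma^2\vee L_\epsilon^2$. The noise level in \cite{Z} is one
such constant.

Write $\psi(z)=T_\lambda^{-1}K_z$, so that
$f(z)=\langle f,\psi(z)\rangle_\lambda$ for $f\in\cH$. Put
$Z^{(r)}_{ij}=\epsilon^{(r)}_{ij}\psi(g_{ij})$, a centered random element of
$\cH$.

\begin{definition}[Data relevance \cite{Z}]
Let $g'=g(x',u)$, where $x'$ is an independent copy of $x$, and let
$c_l=\E[e_l(g)e_l(g')]$. Define
\[
r_0=\Big(\frac12-\frac{\sum_r\mathrm{Cov}(g^{(r)},g'^{(r)})}
{2\sum_r\Var(g^{(r)})}\Big)^{p/2},\quad
r_e=\frac{1-\sup_lc_l}2,\quad
r_T=\max_r\operatorname*{ess\,sup}_z
\frac{|\E[Z^{(r)}_{11}(z)Z^{(r)}_{12}(z)]|}{\tilde\sigma^2\|\psi(z)\|^2}.
\]
Here $Z_{11}$ and $Z_{12}$ come from two views of one signal. We also introduce
$\bar r_e=(1-\inf_lc_l)/2$. By Cauchy--Schwarz, all four numbers lie in $[0,1]$.
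Only $r_T$ depends on $\lambda$.
\end{definition}

Fix $\alpha\in(\alpha_0,1]$ and set
\[
F=M_\alpha\lambda^{-\alpha},\qquad\kappa=F/n,\qquad\Lambda=16\log n .
\]
Since $t/(t+\lambda)\le(t/\lambda)^\alpha$, for every $\lambda>0$ and a.e.\ $z$
we have
\begin{equation}\label{eq:emb}
\|\psi(z)\|_\lambda^2=\sum_l\frac{\lambda_l}{\lambda_l+\lambda}e_l(z)^2\le F,
\qquad\text{hence}\qquad
f(z)^2\le M_\alpha\lambda^{-\alpha}\|f\|_\lambda^2\quad\text{for all }f\in\cH .
\end{equation}

\section{Main Results}

Substituting $y=f^*(g)+\epsilon$ in the estimator gives
$R(\lambda)\le2\Bias^2(\lambda)+2\Var(\lambda)$, where
\[
\Bias^2(\lambda)=\sum_r\|T_{G\lambda}^{-1}T_Gf^{*(r)}-f^{*(r)}\|^2,\qquad
\Var(\lambda)=\sum_r\Big\|T_{G\lambda}^{-1}\frac1{nk}\sum_{i,j}
\epsilon^{(r)}_{ij}K_{g_{ij}}\Big\|^2 .
\]
The next statement therefore contains both bounds of \cite[Theorem 4.1]{Z}.

\begin{theorem}\label{thm:main}
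Let Assumption \ref{ass} hold and let $\lambda\asymp n^{-\theta}$ with
$\theta\in(0,\beta)$. For every $k\ge1$, with hidden constants independent of $k$,
\begin{align}
\Bias^2(\lambda)&=\tilde\Theta_\PP\big(n^{-\min(s,2)\theta}\big),\label{eq:bias}\\
\Var(\lambda)&\le\tilde\sigma^2O_\PP^{\rm poly}\Big(n^{\alpha_0\theta}
\Big(\frac{r_T}n+\frac{1-r_T}{nk}\Big)\Big),\label{eq:first}\\
\Var(\lambda)&\le\tilde\sigma^2O_\PP^{\rm poly}\Big(n^{\alpha_0\theta}
\Big(\frac{r_0\vee r_e}n+\frac{(1-r_0)\wedge(1-r_e)}{nk}\Big)\Big).\label{eq:second}
\end{align}
Moreover, \eqref{eq:bias} and \eqref{eq:second} hold along every sequence $k=k_n$,
and \eqref{eq:first} holds along every sequence for which
\begin{equation}\label{eq:cond}
r_T+1/k\gtrsim n^{\theta-\beta}\qquad\text{or}\qquad r_T=0 .
\end{equation}
\end{theorem}

We deduce it from a finite-sample estimate. Let
$B_\lambda^2=\sum_r\|\lambda T_\lambda^{-1}f^{*(r)}\|^2$ be the squared population
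bias.

\begin{theorem}\label{thm:finite}
Let Assumption \ref{ass} hold, let $n\ge3$ and $(F+1)\log n\le n$, and let
$k\ge1$. There is an event $\cE$ with $\PP(\cE)\ge1-4\kappa$ such that
\begin{align}
\E\big[(\Bias(\lambda)-B_\lambda)^2\mathbf 1_\cE\big]&\le\Lambda^2\kappa B_\lambda^2,
\label{eq:fb}\\
\E\big[\Var(\lambda)\mathbf 1_\cE\big]&\le6d\Lambda^2\tilde\sigma^2\kappa
\Big(\frac1k+\Big(1-\frac1k\Big)\gamma\Big).\label{eq:fv}
\end{align}
Here $\gamma$ may be taken to be either of
\[
\gamma_1=r_T+\kappa^{1/\alpha}\mathbf 1_{\{r_T>0\}},\qquad
\gamma_2=20(1+D^p)(r_0\vee\bar r_e).
\]
\end{theorem}

\begin{remark}[Growing $k$]\label{rem:k}
The rates in \cite{Z} are asymptotic in $n$, and no regime for $k$ is specified.
The proof of Theorem A.2 there absorbs a remainder of order $\kappa^{3/2}$ into
the main term. That step requires $r_T+1/k\ge n^{(\theta-\beta)/(2\beta)-o(1)}$,
which is more restrictive than \eqref{eq:cond}. Condition \eqref{eq:cond} holds
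whenever $k\lesssim n^{\beta-\theta}$, and for all $k_n$ if $r_T$ is of constant
order. It cannot simply be dropped: Appendix \ref{app:ex} shows that
\eqref{eq:first} can be false for $k=n$.
\end{remark}

\begin{remark}[The parameter $r_e$]
Lemma B.11 of \cite{Z} uses $\E(e_l(g)-e_l(g'))^2=O(r_e)$ for all $l$, which
suggests that $\bar r_e$ is the intended parameter. We prove \eqref{eq:second}
with either one. With $\bar r_e$ the constant is the explicit one in $\gamma_2$.
With $r_e$ as printed, there is a further factor that depends on the data model
but not on $n$, $k$ or $\lambda$. Neither version needs the conditional
orthogonality assumed in \cite{Z}.
\end{remark}

\subsection{Implication to Denoising Score Learning}

Take $g=\sqrt{\alpha_t}\,x+\sqrt{1-\alpha_t}\,\xi$ and $y=\xi$, where $x$ and
$\xi$ have total variances $v_x,v_\xi>0$. Then
\[
r_0=\Big(\frac{\alpha_tv_x}{2\alpha_tv_x+2(1-\alpha_t)v_\xi}\Big)^{p/2}
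\asymp\alpha_t^{p/2}.
\]
Under Assumption \ref{ass}, the bound \eqref{eq:second} thus holds with
$\alpha_t^{p/2}$ in place of $r_0$. This is the denoising bound of \cite{Z}, now
for any sequence $k_n$.

\section{Proof Details}

\textbf{Proof roadmap for Theorem \ref{thm:main}.} Lemma \ref{lem:key} shows that
$\|\cdot\|_{G\lambda}$ dominates $\|\cdot\|_\lambda$ up to a logarithm. On that
event, the bias and the variance are each controlled by an average of $n$
independent centered elements of $\cH$. Appendix \ref{app:proofs} computes the
second moments of these two averages.

\subsection{Key Proof Techniques}\label{sec:key}

\begin{lemma}\label{lem:key}
If $n\ge3$ and $(F+1)\log n\le n$, then on an event $\cE$ of probability at least
$1-4\kappa$,
\[
\|f\|_\lambda^2\le\Lambda\|f\|_{G\lambda}^2\qquad\text{for all }f\in\cH .
\]
\end{lemma}

\textbf{Key proof insight.} We reconstruct $f$ by one pass of gradient descent
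over the blocks. The output is always small when $f$ is small on the sample. With
high probability it is also close to $f$, for all $f$ at once.

\begin{proof}
Give $\cH$ the inner product $\langle\cdot,\cdot\rangle_\lambda$. Adjoints and
operator inequalities refer to it. Put
\[
\eta=\frac{\log n}n,\qquad X_i=\eta\,T_\lambda^{-1}(T^{(i)}+\lambda),\qquad
Q=(I-X_n)\cdots(I-X_1).
\]
The $X_i$ are independent and self-adjoint, with $\E X_i=\eta I$. By
\eqref{eq:emb}, almost surely
\[
0\le\langle f,X_if\rangle_\lambda
=\eta\Big(\frac1k\sum_jf(g_{ij})^2+\lambda\|f\|_\cH^2\Big)
\le\eta(F+1)\|f\|_\lambda^2\le\|f\|_\lambda^2 .
\]
Hence $X_i^2\preceq X_i$ and $(I-X_i)^2\preceq I-X_i$.

\textbf{Step 1: The sample controls the output.} Let $f_0=0$ and
$f_i=f_{i-1}+X_i(f-f_{i-1})$, so that $f_n=f-Qf$. Expanding the square and using
$X_i^2\preceq X_i$,
\begin{align*}
\|f_i\|_\lambda^2-\|f_{i-1}\|_\lambda^2
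&\le2\langle f_{i-1},X_i(f-f_{i-1})\rangle_\lambda
+\langle f-f_{i-1},X_i(f-f_{i-1})\rangle_\lambda\\
&=\langle f,X_if\rangle_\lambda-\langle f_{i-1},X_if_{i-1}\rangle_\lambda
\le\langle f,X_if\rangle_\lambda .
\end{align*}
Summing over $i$ gives $\|f-Qf\|_\lambda^2\le(\log n)\|f\|_{G\lambda}^2$.

\textbf{Step 2: The error is small.} For fixed $v\in\cH$,
\[
\E\|(I-X_i)v\|_\lambda^2\le\E\langle v,(I-X_i)v\rangle_\lambda
=(1-\eta)\|v\|_\lambda^2 .
\]
By independence, $\E\|Q^*v\|_\lambda^2\le(1-\eta)^n\|v\|_\lambda^2
\le\|v\|_\lambda^2/n$. So $W=\int\|Q^*\psi(z)\|_\lambda^2\,d\mu(z)$ has mean at
most $\kappa$, and $\cE=\{W\le1/4\}$ has probability at least $1-4\kappa$. Since
$(Qf)(z)=\langle f,Q^*\psi(z)\rangle_\lambda$, we have
$\|Qf\|^2\le W\|f\|_\lambda^2$ for all $f$.

On $\cE$ the two steps give
\[
\|f\|_\lambda\le\|f-Qf\|+\|Qf\|+\sqrt\lambda\|f\|_\cH
\le\big(\sqrt{\log n}+1\big)\|f\|_{G\lambda}+\tfrac12\|f\|_\lambda .
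\]
Rearranging, $\|f\|_\lambda\le4\sqrt{\log n}\,\|f\|_{G\lambda}$.
\end{proof}

\textbf{Comparison to concentration arguments.} Chebyshev's inequality in
Hilbert--Schmidt norm gives such a comparison when $F^2/n\to0$, which covers only
$\theta<\beta/2$. An operator Bernstein inequality \cite{T} applied to the blocks
covers $\theta<\beta$ with a constant in place of $\Lambda$, but its usual proof
rests on Lieb's concavity theorem. Our extra logarithm costs nothing in Theorem
\ref{thm:main}. It multiplies a vanishing relative error in the bias, and
$O^{\rm poly}$ absorbs it in the variance.

\section{Conclusion and Limitations}

The risk bound of \cite{Z} follows from the independence of the blocks, the
embedding estimate and second moments. Our argument has two limitations. It gives
polynomial rather than exponential dependence on the confidence level, which
suffices for the $O_\PP$ statements of the theorem. Also, while some condition
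like \eqref{eq:cond} is necessary for growing $k$, we do not know whether its
exponent is optimal.

\appendix
\section*{Appendix}
Appendix \ref{app:proofs} completes the proofs of Theorems \ref{thm:finite} and
\ref{thm:main}. Appendix \ref{app:ex} contains the example announced in Remark
\ref{rem:k}, on which neither theorem depends.

\section{Detailed Proofs}\label{app:proofs}

Throughout, $\cE$ is the event of Lemma \ref{lem:key}. We treat one output
coordinate at a time and drop the index $r$.

\subsection{Bounds for the Bias Term}

For fixed $b\in\cH$, let
\[
\zeta(b)=T_\lambda^{-1}(T_G-T)b
=\frac1n\sum_i\Big(\frac1k\sum_jb(g_{ij})\psi(g_{ij})-\E[b(g)\psi(g)]\Big).
\]
Independence between blocks, Jensen's inequality within a block, and
\eqref{eq:emb} give
\begin{equation}\label{eq:zeta}
\E\|\zeta(b)\|_\lambda^2\le\frac1n\E\|b(g)\psi(g)\|_\lambda^2\le\kappa\|b\|^2 .
\end{equation}
Now take $f_\lambda=T_\lambda^{-1}Tf^*$, $b=f^*-f_\lambda=\lambda T_\lambda^{-1}f^*$
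and $\Delta=T_{G\lambda}^{-1}T_Gf^*-f_\lambda$. Since $\lambda f_\lambda=Tb$, we
have $T_{G\lambda}\Delta=T_Gb-\lambda f_\lambda=(T_G-T)b$. On $\cE$, therefore,
\[
\|\Delta\|_\lambda^2\le\Lambda\|\Delta\|_{G\lambda}^2
=\Lambda\langle\zeta(b),\Delta\rangle_\lambda,\qquad\text{so}\qquad
\|\Delta\|\le\|\Delta\|_\lambda\le\Lambda\|\zeta(b)\|_\lambda .
\]
By the triangle inequality,
$(\Bias(\lambda)-B_\lambda)^2\le\sum_r\|\Delta^{(r)}\|^2$. Together with
\eqref{eq:zeta}, this proves \eqref{eq:fb}.

\subsection{Bounds for the Variance Term}

Let $h_i=\frac1k\sum_jZ_{ij}$ and $h=\frac1n\sum_ih_i$. The $h_i$ are i.i.d.\ and
centered. The contribution of the current coordinate to $\Var(\lambda)$ is
$\|v\|^2$, where $v=T_{G\lambda}^{-1}T_\lambda h$.

\textbf{Step 1: Remove the random inverse.} The difference $w=v-h$ satisfies
$T_{G\lambda}w=(T-T_G)h$. Pairing with $w$ in $\cH$ gives, on $\cE$,
\[
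\|w\|_{G\lambda}^2=\langle h,w\rangle-\langle h,w\rangle_G
\le\big(\sqrt\Lambda\|h\|+\|h\|_G\big)\|w\|_{G\lambda}.
\]
Consequently
\begin{equation}\label{eq:w}
\|w\|_\lambda\le\Lambda\|h\|+\sqrt\Lambda\|h\|_G,\qquad
\|v\|^2\le2\Lambda^2\big(\|h\|^2+\|h\|_G^2\big).
\end{equation}
The second bound uses Cauchy--Schwarz and $(\Lambda+1)^2+\Lambda\le2\Lambda^2$.

\textbf{Step 2: Reduce to one block.} Given the first block, the numbers
$h_i(g_{11})$ for $i\ge2$ are independent and centered. By this and symmetry,
\begin{equation}\label{eq:h}
\E\|h\|^2=\frac{\E\|h_1\|^2}n,\qquad
\E\|h\|_G^2=\E h(g_{11})^2=\frac{\E h_1(g_{11})^2+(n-1)\E\|h_1\|^2}{n^2}.
\end{equation}
Let $\tau=\kappa^{1/\alpha}\lambda\le\lambda$, so that $M_\alpha\tau^{-\alpha}=n$.
Applying \eqref{eq:emb} with $\tau$ in place of $\lambda$ gives
$h_1(g_{11})^2\le n\|h_1\|_\tau^2$. Then \eqref{eq:w} and \eqref{eq:h} yield
\begin{equation}\label{eq:v}
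\E\big[\|v\|^2\mathbf 1_\cE\big]\le\frac{6\Lambda^2}n\,\E\|h_1\|_\tau^2 .
\end{equation}

\textbf{Step 3: Average within the block.} Let $Z=\epsilon\psi(g)$ and
$\bar Z=\E[Z\mid x]$. Given $x_1$, the $Z_{1j}$ are i.i.d., so
\begin{equation}\label{eq:anova}
\E\|h_1\|_\tau^2=\frac1k\E\|Z\|_\tau^2+\Big(1-\frac1k\Big)\E\|\bar Z\|_\tau^2 .
\end{equation}
By \eqref{eq:emb}, $\E\|Z\|_\tau^2\le\E\|Z\|_\lambda^2\le\tilde\sigma^2F$. Thus
\eqref{eq:fv} follows from \eqref{eq:v}, \eqref{eq:anova} and the next lemma,
which completes the proof of Theorem \ref{thm:finite}.

\subsection{Bounds in Terms of Data Relevance}

\begin{lemma}
$\E\|\bar Z\|_\tau^2\le\tilde\sigma^2F\min(\gamma_1,\gamma_2)$.
\end{lemma}

\begin{proof}
\emph{The bound with $\gamma_1$.} For a.e.\ $z$, conditional independence gives
\[
\E\bar Z(z)^2=\E[Z_{11}(z)Z_{12}(z)]\le r_T\tilde\sigma^2\|\psi(z)\|^2
\le r_T\tilde\sigma^2F .
\]
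Integrate over $z$ and add
$\tau\E\|\bar Z\|_\cH^2\le(\tau/\lambda)\E\|Z\|_\lambda^2
\le\kappa^{1/\alpha}\tilde\sigma^2F$. If $r_T=0$, then $\bar Z$ lies almost surely
in both $\ker T$ and $(\ker T)^\perp$, so $\bar Z=0$.

\emph{The bound with $\gamma_2$.} Let $\epsilon'=y-f^*(g')$. Since
$\epsilon'\psi(g')$ is centered and independent of $x$,
\[
\bar Z=\E\big[\epsilon(\psi(g)-\psi(g'))+(\epsilon-\epsilon')\psi(g')\bigm|x\big].
\]
We have $|\epsilon-\epsilon'|\le L_\epsilon|g-g'|^{p/2}$, and hence
$\E[\epsilon^2\mid x]\le2\E\epsilon'^2+2L_\epsilon^2D^p\le2(1+D^p)\tilde\sigma^2$.
Conditional Cauchy--Schwarz now gives
\[
\E\|\bar Z\|_\lambda^2\le4(1+D^p)\tilde\sigma^2\,\E\|\psi(g)-\psi(g')\|_\lambda^2
+2F\tilde\sigma^2\,\E|g-g'|^p .
\]
Integrating \eqref{eq:emb} shows that $\sum_l\lambda_l/(\lambda_l+\lambda)\le F$,
so
\[
\E\|\psi(g)-\psi(g')\|_\lambda^2
=\sum_l\frac{\lambda_l}{\lambda_l+\lambda}(2-2c_l)\le4\bar r_eF .
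\]
Also $\E|g-g'|^2=4r_0^{2/p}\sum_r\Var(g^{(r)})\le2D^2r_0^{2/p}$, so Jensen's
inequality gives $\E|g-g'|^p\le2D^pr_0$. Substitute these two bounds and use
$\|\bar Z\|_\tau\le\|\bar Z\|_\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Choose $\alpha\in(1/\beta,1]$ with $\alpha\theta<1$. Then
$\kappa\asymp n^{\alpha\theta-1}$ decays polynomially. Theorem \ref{thm:finite}
applies for all large $n$, whatever $k$ is, and $\PP(\cE)\to1$.

By \eqref{eq:fb} and Markov's inequality, $\Bias(\lambda)=(1+o_\PP(1))B_\lambda$.
Splitting the series at $l=\lambda^{-1/\beta}$,
\[
B_\lambda^2\asymp\sum_l\frac{\lambda^2\,l^{-\beta s-1}}{(l^{-\beta}+\lambda)^2}
\asymp\lambda^2\sum_{l\le\lambda^{-1/\beta}}l^{\beta(2-s)-1}
+\sum_{l>\lambda^{-1/\beta}}l^{-\beta s-1}.
\]
This has order $\lambda^{\min(s,2)}$ if $s\ne2$ and $\lambda^2\log(1/\lambda)$ if
$s=2$, which proves \eqref{eq:bias}.

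Write $\omega(t)=1/k+(1-1/k)t=t+(1-t)/k$. By \eqref{eq:fv} and Markov's
inequality,
\[
\Var(\lambda)=\tilde\sigma^2O_\PP\big(n^{\alpha\theta-1}(\log n)^2\,\omega(\gamma)\big),
\qquad\gamma\in\{\gamma_1,\gamma_2\}.
\]
We have $\kappa^{1/\alpha}\asymp n^{\beta-1/\alpha}n^{\theta-\beta}$ and
$\omega(r_T)\ge r_T\vee(1/k)$. So \eqref{eq:cond}, which holds for every fixed
$k$, implies $\omega(\gamma_1)\lesssim n^{\beta-1/\alpha}\omega(r_T)$. As $\alpha$
may be arbitrarily close to $\alpha_0=1/\beta$, this proves \eqref{eq:first}.

Likewise, $\omega(\gamma_2)\le20(1+D^p)\,\omega(r_0\vee\bar r_e)$ gives
\eqref{eq:second} with $\bar r_e$ in place of $r_e$. If $r_0=0$, then $g=g'$
almost surely and $\bar r_e=r_e=0$. If $r_0>0$, then
$\omega(r_0\vee\bar r_e)\le1\le r_0^{-1}\omega(r_0\vee r_e)$, and $r_0$ does not
depend on $n$, $k$ or $\lambda$. In both cases \eqref{eq:second} follows. \qed

\section{Discussion on the Growth of $k$}\label{app:ex}

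\begin{proposition}
There is a model satisfying Assumption \ref{ass} with $d=1$ and $\beta=s=2$, with
bounded noise and a H\"older kernel, that has the following property. For
$\lambda=n^{-1.9}$ and $k=n$, along a subsequence of $n$, the right side of
\eqref{eq:first} is $O^{\rm poly}_\PP(n^{-0.5})$, while $\Var(\lambda)$ and
$R(\lambda)$ exceed $n^{-0.45}$ with probability tending to one.
\end{proposition}

Bounded noise meets the sub-Gaussian conditions of \cite{Z}, so the example
satisfies all the hypotheses under which \eqref{eq:first} is stated there.

\begin{proof}
\textbf{Kernel and target.} Let $\mu$ be the uniform measure on the middle-thirds
Cantor set $\cG$, which has $2^m$ cells of depth $m$. For a cell $J$ of depth
$m+1$ with sibling $J'$, put $\chi_J=2^{m/2}(\mathbf 1_J-\mathbf 1_{J'})$. These
functions span a space of dimension $2^m$, whose projection kernel $\Pi_m$ has
$\Pi_m(z,z)=2^m$. Take $K=1+\sum_{m\ge0}4^{-m}\Pi_m$. Then $\beta=2$,
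$\alpha_0=1/2$ and $T1=1$. If two points share exactly $j$ initial digits, they
are at least $3^{-j-1}$ apart and their kernel sections differ uniformly by at
most $4\cdot2^{-j}$. So $K$ is H\"older with $p=\log_32$.

Let $L$ be the left half of $\cG$ and $J_m$ the leftmost cell of depth $m+1$. Put
$f^*=\mathbf 1_L+\sum_{m\ge1}4^{-m}\chi_{J_m}$, which vanishes outside $L$. In
each eigenspace, choose an orthonormal basis in which the coordinates of $f^*$ are
equal. The smoothness condition then holds with $s=2$. The continuity condition
follows from $|f^*(z)-f^*(z')|\le\|f^*\|_\cH\|K_z-K_{z'}\|_\cH$.

\textbf{Data.} Draw $a\ge1$ with probability $2^{-a}$ and set $m=11\cdot a!$. The
signal is a uniformly chosen cell $J$ of depth $m+1$ in the right half. The noise
$u$ consists of a sequence of fair digits and one of three types:
\begin{itemize}[leftmargin=*,nosep]
\item with probability $1/2$, $g$ is uniform on $L$ (ignoring $J$) and $y=f^*(g)$;
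\item with probability $1/6$, $g$ is uniform on $J$ and $y=2$;
\item with probability $1/3$, $g$ is uniform on $J'$ and $y=-1$.
\end{itemize}
Both sources can be coded by real numbers, and $y$ depends on $u$ alone. We have
$g\sim\mu$, $\E[\epsilon\mid g]=0$ and $|\epsilon|\le2$. The mean of $K_g$ over
$J$ is $2^{m+1}T\mathbf 1_J$, so
\[
\bar Z=A_m(\mathbf 1_J-\mathbf 1_{J'}),\qquad
A_m=\frac23\cdot\frac{2^m}{1+4^m\lambda}.
\]

\textbf{The right side of \eqref{eq:first}.} Take $n=2^{10\cdot\ell!}$ with
$\ell\to\infty$, and $\alpha=0.51$, so that $F\lesssim n^{0.97}$. The value
$a=\ell$ has probability $n^{-o(1)}$ and gives $2^m=n^{1.1}$ and
$A_m\asymp n^{0.8}$. Every other value gives
$A_m\le\min(2^m,2^{-m}/\lambda)\le n^{1.1/\ell}$. Hence
\[
\sup_z\E\bar Z(z)^2\le\E[2^{1-m}A_m^2]\lesssim n^{0.5},\qquad
\E\bar Z(g)^2\lesssim n^{1.6},\qquad
\E\bar Z(g)=-\tfrac16\E A_m\le-n^{0.8-o(1)}.
\]
Since $\|\psi(z)\|^2\ge\sum_m2^m(1+4^m\lambda)^{-2}\gtrsim n^{0.95}$, we get
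$r_T\lesssim n^{-0.45}$. The right side of \eqref{eq:first} is therefore
$O_\PP^{\rm poly}(n^{-0.5})$.

\textbf{The left side.} Evaluate $\bar Z$ at the signal $x_1$. Then
$\E\|h_1-\bar Z\|_\lambda^2\le4F/k\lesssim1$, so \eqref{eq:emb} gives
$\E(h_1-\bar Z)(g_{11})^2\lesssim n$. It follows that
\[
\E\|h_1\|^2\lesssim n^{0.5},\qquad\E h_1(g_{11})^2\lesssim n^{1.6},\qquad
\E h_1(g_{11})\le-n^{0.8-o(1)}.
\]
By \eqref{eq:h} and \eqref{eq:w}, $\|h\|=O_\PP(n^{-0.25})$ and
$\|w\|_\lambda=O_\PP(n^{-0.2}\log n)$. Next, write
\[
\langle h,1\rangle_G=\frac1{n^2k}\sum_{i,j}h_i(g_{ij})
+\frac1{nk}\sum_{i,j}\Big(h-\frac{h_i}n\Big)(g_{ij}).
\]
The first term has mean at most $-n^{-0.2-o(1)}$ and variance $O(n^{-1.4})$. By
Jensen's inequality, the second has second moment at most
$\E\|h_1\|^2/n\lesssim n^{-0.5}$. Thus $-\langle h,1\rangle_G\ge n^{-0.2-o(1)}$
with probability tending to one.

Finally, pair $T_{G\lambda}w=(T-T_G)h$ with the constant function $1$ in $\cH$.
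Using $T1=1$,
\[
(1+\lambda)\langle w,1\rangle
=-\langle h,1\rangle_G+\langle h,1\rangle-\langle w,\zeta(1)\rangle_\lambda .
\]
By \eqref{eq:zeta}, $\|\zeta(1)\|_\lambda=O_\PP(n^{-0.015})$, so the last two
terms are $O_\PP(n^{-0.21})$. Hence, with probability tending to one,
\[
\Var(\lambda)^{1/2}=\|v\|\ge\langle w,1\rangle-\|h\|\ge n^{-0.2-o(1)}.
\]
The same lower bound holds for $R(\lambda)^{1/2}\ge\|v\|-\Bias(\lambda)$, because
$\Bias(\lambda)=\tilde\Theta_\PP(n^{-1.9})$ by \eqref{eq:bias}.
\end{proof}

\end{document}
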